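\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\title{\bf Uniform Sharp Asymptotics of the Kantorovich Distance for Empirical Measures of the Laguerre Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\L{\mathcal{L}}\def\M{\mathcal{M}}\def\W{\mathrm{W}}\def\d{\mathrm{d}}
\newcommand{\Part}[1]{\medskip\underline{\textsc{Part} (#1)}.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We determine the order of the mean squared Kantorovich distance between the Laguerre measure of type $\alpha$ on $(0,\infty)^N$ and the empirical measure of $n$ independent samples, for all $n$ and all $\alpha\in(-1,\infty)^N$, with constants independent of $\alpha$. We also find the exact asymptotics in every dimension, uniformly in $\alpha$ when $N\ge2$. In dimension two, a fixed $\alpha$ first appears in the second term of the expansion, and the leading constant changes when $\alpha$ is of order $\log n$ or approaches $-1$ polynomially fast.
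\end{abstract}

\section{Introduction}
Consider independent random variables $Z_1,Z_2,\dots$ with law $\mathfrak m$ on a Polish metric space $(\mathbb M,d)$. Their empirical measures $\mathfrak m_n=\frac1n\sum_{j=1}^n\delta_{Z_j}$ approach $\mathfrak m$ weakly with probability one. A standard measure of the error is the quadratic Kantorovich (or Wasserstein) distance
$$\W_2(\nu,\nu')=\inf_\pi\Big(\int d(x,y)^2\,\pi(\d x,\d y)\Big)^{1/2},$$
where $\nu,\nu'$ have equal mass and $\pi$ runs over their couplings.

For the uniform law on the unit square, $n\E[\W_2(\mathfrak m_n,\mathfrak m)^2]$ has order $\log n$ \cite{AKT} and is equivalent to $(\log n)/(4\pi)$ \cite{AST}. See \cite{AGT} for other densities on bounded domains, \cite{GHO} for the remainder on the torus, and the recent work of Xu \cite{Xu} for the constant term when the density is smooth and positive on a compact surface. In higher dimensions the limit is identified in \cite{GT,HGT}. For Gaussian samples, the rates are found in \cite{BL,Led,Tal,LZ}, and the leading constants on the line and in the plane in \cite{BF,CP}. Rapidly decaying radial densities are treated in \cite{CGPT}.

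The Laguerre measure of type $\alpha$ is not radial, its support is unbounded, and its density may vanish or blow up on the boundary. Li and Wu \cite{LW} obtained upper bounds for it when $\alpha\in[-1/2,\infty)^N$. Their rate deteriorates as $\alpha$ grows, and their constants depend on $\alpha$. The purpose of this paper is to find the true rate and the exact asymptotics on the whole range $\alpha\in(-1,\infty)^N$. Apart from a one-dimensional refinement, the theorems are uniform in $\alpha$. They therefore also describe the passage to the Gaussian law as $\alpha\to\infty$ and the loss of dimensions as $\alpha\to-1$.

Section 2 describes the model and states the results, and Section 3 contains the proofs.

\section{Preliminaries and main results}
Let $\R_>=(0,\infty)$, $\alpha\in(-1,\infty)^N$ and $\alpha_\star=\alpha_1+\dots+\alpha_N$. The Laguerre measure, the Laguerre operator and the intrinsic metric on $\R_>^N$ are
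$$\mu^\alpha(\d x)=\prod_{i=1}^N\frac{x_i^{\alpha_i}e^{-x_i}}{\Gamma(1+\alpha_i)}\,\d x,\qquad
\L^\alpha=\sum_{i=1}^N\big[x_i\partial_{x_i}^2+(\alpha_i+1-x_i)\partial_{x_i}\big],$$
and $\varrho_N(x,y)=2(\sum_i|\sqrt{x_i}-\sqrt{y_i}|^2)^{1/2}$. As in \cite{LW}, $\W_2$ refers to $\varrho_N$. The normalized Laguerre polynomials $l_k$, $k\in\mathbb N_0^N$, form an orthonormal basis of $L^2(\mu^\alpha)$ with $-\L^\alpha l_k=(k_1+\dots+k_N)l_k$. We write $P_t$ for the semigroup and $p_t$ for its kernel with respect to $\mu^\alpha$.

In the coordinates $u_i=2\sqrt{x_i}$ the metric is Euclidean, $\mu^\alpha$ has the density
$$\rho(u)=\prod_{i=1}^N\rho_i(u_i),\qquad \rho_i(u_i)=\frac{(u_i/2)^{2\alpha_i+1}e^{-u_i^2/4}}{\Gamma(1+\alpha_i)},$$
and $\L^\alpha=\Delta+\nabla\log\rho\cdot\nabla$. Let $X_1,\dots,X_n$ be independent with law $\mu^\alpha$, and set
$$\mu_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad \mathcal E_n(\alpha)=n\,\E\big[\W_2(\mu_n,\mu^\alpha)^2\big].$$
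Unless stated otherwise, the constants $c,C>0$ and those implied by $\preceq$, $\succeq$, $\asymp$ and $O(\cdot)$ depend \emph{only on $N$}.

Our first result gives the order of $\mathcal E_n(\alpha)$. Put $\varepsilon_i=\min\{1,1+\alpha_i\}$ and
$$\Theta_1(M)=\log(1+\log(1+M)),\quad \Theta_2(M)=\log^2(1+M),\quad \Theta_k(M)=\min\{M,M^{1-2/k}\}\ \ (k\ge3).$$

\begin{theorem}\label{order}
Let $N\ge1$ and label the coordinates so that $\alpha_1\ge\dots\ge\alpha_N>-1$. Then, for every $n\ge1$,
$$\mathcal E_n(\alpha)\asymp\sum_{k=1}^N\Theta_k(n\varepsilon_1\cdots\varepsilon_k).$$
\end{theorem}

Our second result gives the exact asymptotics. For $N\ge3$, let $\lambda$ be the uniform law on $[0,1]^N$, let $\lambda_m$ be its empirical measure, and let $\beta_N=\lim_m m^{2/N}\E[\W_2(\lambda_m,\lambda)^2]\in(0,\infty)$, for the Euclidean metric. This limit exists by \cite{GT}.

\begin{theorem}\label{exact}
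{\rm(i)} If $N=1$, then for each fixed $\alpha>-1$, with $\gamma$ Euler's constant,
$$\mathcal E_n(\alpha)=\log\log n+\gamma+o(1).$$
{\rm(ii)} If $N=2$, there is a numerical constant $C$ such that, for all $n\ge2$ and all $\alpha\in(-1,\infty)^2$,
$$\Big|\mathcal E_n(\alpha)-\frac1{4\pi}\int_{\R_>^2}\log\Big(1+\frac{n\rho(u)}{\log n}\Big)\d u\Big|\le C\log n.$$
{\rm(iii)} If $N\ge3$, put $\kappa=1-2/N$ and $e_i=\kappa(\alpha_i+\frac12)+\frac12$. Then
$$\lim_{n\to\infty}\ \sup_{\alpha\in(-1,\infty)^N}\Big|\frac{\mathcal E_n(\alpha)}{n^{\kappa}}-\beta_N\prod_{i=1}^N\frac{\Gamma(e_i)}{\kappa^{e_i}\,\Gamma(1+\alpha_i)^\kappa}\Big|=0.$$
\end{theorem}

To make (ii) explicit, define for $0<\tau<\infty$
$$J_\tau(v)=\frac{v^2}4+\sqrt\tau\,v-2\tau\log\Big(1+\frac v{2\sqrt\tau}\Big),\qquad v>-2\sqrt\tau .$$
Let $J_0(v)=v^2/4$ for $v>0$ and $J_\infty(v)=v^2/2$ for $v\in\R$. Set $J_\tau=+\infty$ outside these ranges.

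\begin{corollary}\label{cor}
Let $N=2$.

{\rm(i)} For each fixed $\alpha$,
$$\mathcal E_n(\alpha)=\frac18(\log n)^2+\frac{\alpha_\star}4\log n\,\log\log n+O_\alpha(\log n).$$

{\rm(ii)} Let $\alpha$ depend on $n$, with $\alpha_i/\log n\to\tau_i\in[0,\infty]$ and $\log(1/\varepsilon_i)/\log n\to\theta_i\in[0,\infty)$. Then
$$\frac{\mathcal E_n(\alpha)}{(\log n)^2}\longrightarrow\frac1{4\pi}\int_{\R^2}\big(1-\theta_1-\theta_2-J_{\tau_1}(v_1)-J_{\tau_2}(v_2)\big)_+\,\d v.$$
\end{corollary}

We compare these statements with earlier ones.

\begin{remark}
For fixed $\alpha\in[-1/2,\infty)^N$ and $s=\alpha_\star+N$, \cite[Theorem 2.1]{LW} bounds $\E[\W_2(\mu_n,\mu^\alpha)^2]$ by a multiple of
$$\frac{\log n}{n^{1/s}}\ \ (s>1),\qquad \frac{(\log n)^2}n\ \ (s=1),\qquad \frac{(\log n)^{2s-1}}n\ \ (\tfrac12<s<1),\qquad\frac{\log\log n}n\ \ (s=\tfrac12).$$
By Theorem \ref{order}, the true order in this range is $(\log\log n)/n$, $(\log n)^2/n$ or $n^{-2/N}$, according as $N=1$, $N=2$ or $N\ge3$. So that bound is sharp exactly when $N\le2$ and all $\alpha_i=-1/2$. In this range, the upper half of Theorem \ref{order} can also be deduced from the Gaussian results and Caffarelli's theorem \cite{Caf}. Near $\alpha_i=-1$ the faces of the orthant compete with the interior. For instance, $\mathcal E_n(0,0,\varepsilon-1)\asymp(\log n)^2+(n\varepsilon)^{1/3}$ for $n\ge2$ and $0<\varepsilon\le1$.
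\end{remark}

\begin{remark}
The limit in Corollary \ref{cor}(ii) is $\frac18(1-\theta_1-\theta_2)_+^2$ if $\tau_1=\tau_2=0$. If $\tau_1=\tau_2=\infty$ it is $\frac14$, the Gaussian constant of Caglioti and Pieroni \cite{CP}. They expressed the leading term in their examples through $\int(\log n\rho)_+$. The additional factor $1/\log n$ in Theorem \ref{exact}(ii) is needed to obtain the correct second term. For fixed $\alpha$ and $N\ge5$, the limit in (iii) follows from \cite{HGT}; see also \cite[Theorem 1.1]{HW}. What is new in (iii) is the case $N=3,4$ and the uniformity.
\end{remark}

We treat only the quadratic distance, and we do not identify the term of order $\log n$ in Corollary \ref{cor}(i).

\section{Proofs of the main results}
We work in the coordinates $u$ and write $\mu=\mu^\alpha$, $\L=\L^\alpha$, $\mathcal E_n=\mathcal E_n(\alpha)$ and $q_t(u)=p_t(u,u)\rho(u)$. Note that
\begin{equation}\label{trace}
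\int q_t(u)\,\d u=(1-e^{-t})^{-N}.
\end{equation}
Theorem \ref{order} rests on smoothing for a time that depends on the sample point, as in \cite{LZ}. Theorem \ref{exact} rests on a Whitney-type partition, as in \cite{AGT,CGPT}. When $N=2$, joining the local and global transports by the triangle inequality would lose $(\log n)^{3/2}$. We show instead that the two transports are almost orthogonal.

\subsection{Auxiliary estimates}

\begin{lemma}\label{one}
Let $N=1$, $\bar u=\sqrt{(4\alpha+2)_+}$, $b=(\log\rho)'$ and $0<t\le1$.
\begin{itemize}
\item[\rm(a)] $\rho(u)\preceq\varepsilon(1+|u-\bar u|^{-1})e^{-(u-\bar u)^2/4}$, and $\rho(u)\succeq\varepsilon e^{-(u-\bar u)^2}$ if $u\ge\bar u+1$.
\item[\rm(b)] $|b(u)|\preceq|u-\bar u|+(1+|u-\bar u|^2)/u$, and $b'(u)=-b(u)/u-1$.
\item[\rm(c)] $\int_Iq_t\,\d u\preceq1+|I|/\sqrt t$ for every interval $I$.
\item[\rm(d)] If $\alpha\le1$, then $q_t(u)\preceq t^{-1/2}e^{-ctu^2}$ for $u\ge\sqrt t$, and $\int|u-v|^2p_t(u,v)\,\mu(\d v)\preceq t+t^2u^2$ for all $u$.
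\end{itemize}
\end{lemma}

\begin{proof}
We have $b=(2\alpha+1)/u-u/2$. If $\alpha\le-1/2$, then $\bar u=0$ and $1/\Gamma(1+\alpha)\asymp\varepsilon$, so (a) and (b) are immediate. If $\alpha>-1/2$, then $b=(\bar u-u)+(\bar u-u)^2/(2u)$, which gives (b). Moreover $b(\bar u)=0$, $b'\le-1/2$ everywhere, and $b'\ge-1$ on $[\bar u,\infty)$. Hence $\rho(\bar u)\asymp1$, and (a) follows.

The Hille--Hardy formula for $p_t$ (see \cite[Section 2]{LW}) gives
$$q_t(u)=\frac{u\,e^{\alpha t/2}}{2(1-e^{-t})}\exp\Big(-\frac{u^2}4\tanh\frac t4\Big)e^{-z}I_\alpha(z),\qquad z=\frac{u^2}{4\sinh(t/2)},$$
where $I_\alpha$ is the modified Bessel function. Uniformly in $-1<\alpha\le1$, we have $I_\alpha(z)\preceq z^{-1/2}e^z$ for $z\ge1/4$, and $I_\alpha(z)\preceq(1+\alpha)z^\alpha+z^{\alpha+2}$ for $z\le1/2$. This gives the first bound in (d), and also $\int_0^{\sqrt t}q_t\,\d u\preceq\int_0^{1/2}I_\alpha\,\d z\preceq1$. So (c) holds for $\alpha\le1$.

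For $\alpha>1$, $q_t$ is the diagonal of the heat kernel of $-\partial_u^2+V$, which is essentially self-adjoint on $C_c^\infty(\R_>)$, where
$$V=\frac{b^2}4+\frac{b'}2=\frac{\alpha^2-1/4}{u^2}+\frac{u^2}{16}-\frac{\alpha+1}2\ge-1.$$
The Feynman--Kac formula yields $q_t\le e^t(4\pi t)^{-1/2}$, which proves (c).

Finally, in the original coordinate, the diffusion $\xi_t$ started at $x$ has mean $\bar x=e^{-t}x+(1+\alpha)(1-e^{-t})$ and variance $2xe^{-t}(1-e^{-t})+(1+\alpha)(1-e^{-t})^2\le2t\bar x$. Thus $\E|\sqrt{\xi_t}-\sqrt{\bar x}|^2\le2t$. For $\alpha\le1$ we also have $|\sqrt{\bar x}-\sqrt x|\le\sqrt{2t}+t\sqrt x$. This completes (d).
\end{proof}

In dimension $N$ we write $\bar u=(\bar u_1,\dots,\bar u_N)$. For $f\in L^2(\mu)$ with mean zero, put
$$\|f\|_{-1}^2=\int|\nabla(-\L)^{-1}f|^2\,\d\mu=\int_0^\infty\|P_{t/2}f\|_{L^2(\mu)}^2\,\d t.$$
We need the known comparison of $\W_2$ with this norm \cite{Pey,Led}, together with the coupling behind it.

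\begin{lemma}\label{flow}
Let $h_0,h_1\in L^2(\mu)$ be probability densities with $h_1\ge1/2$. Put $h_t=(1-t)h_0+th_1$ and $\phi=(-\L)^{-1}(h_0-h_1)$. There is a random absolutely continuous curve $(Y_t)_{0\le t\le1}$ such that $Y_t$ has law $h_t\mu$, $\dot Y_t=-(\nabla\phi/h_t)(Y_t)$ for a.e.\ $t$, and $\E|Y_1-Y_0|^2\le8\|h_0-h_1\|_{-1}^2$.
\end{lemma}

\begin{proof}
For $\zeta\in C_c^\infty(\R^N)$ we have $\int\nabla l_k\cdot\nabla\zeta\,\d\mu=-\int\zeta\L l_k\,\d\mu$, because $\rho_i\partial_il_k$ vanishes at $u_i=0$. Expanding $\phi$, we get $\int\nabla\phi\cdot\nabla\zeta\,\d\mu=\int(h_0-h_1)\zeta\,\d\mu$. So $h_t\mu$ solves the continuity equation on $\R^N$ with velocity $-\nabla\phi/h_t$. Since $h_t\ge t/2$, this velocity is in $L^{3/2}(h_t\,\d\mu\,\d t)$, and the superposition principle \cite[Theorem 8.2.1]{AGS} provides the curve. Now use $\E|\dot Y_t|^2\le(2/t)\|h_0-h_1\|_{-1}^2$ and Minkowski's inequality.
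\end{proof}

\subsection{Two estimates on a square}
Here $N=2$. Call an axis-parallel square $Q\subset\R_>^2$ of side $s_Q$ \emph{$B$-admissible} if
$$s_Q|\nabla\log\rho|+s_Q^2|\nabla^2\log\rho|\le B\quad\text{on }Q.$$
Put $m_Q=n\mu(Q)$. When $Q$ is rescaled to $\square=[0,1]^2$, the law $\mu(\cdot\,|\,Q)$ becomes a product measure $\sigma=\sigma_1\otimes\sigma_2$, which we identify with its density. In this subsection constants may depend on $B$, and $\|\cdot\|_r$ is the norm of $L^r(\P)$.

For $F\in C^1(\square)$ let $\M F(y)=\sup_{x\ne y}|F(x)-F(y)|/|x-y|$. By Morrey's inequality, $(\M F)^3$ is at most a constant times the Hardy--Littlewood maximal function of $|\nabla F|^3\mathbf 1_\square$. This gives the classical estimate of M.~Weiss,
\begin{equation}\label{max}
\|\M F\|_{L^4(\square)}\preceq\|\nabla F\|_{L^4(\square)}.
\end{equation}
For $F\in C^2(\square)$ we also have
\begin{equation}\label{taylor}
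|F(x)-F(y)-\nabla F(y)\cdot(x-y)|\le|x-y|^2\,\M\nabla F(y).
\end{equation}

For one fixed $\sigma$, the next lemma is contained in \cite{Xu}. We need a constant depending only on $B$, and give a direct proof using the heat flow transport of \cite{KM}.

\begin{lemma}\label{up}
The empirical measure $\sigma_m$ of $m\ge1$ independent samples from $\sigma$ satisfies
$$m\,\E[\W_2(\sigma_m,\sigma)^2]\le\frac1{4\pi}\log m+C.$$
\end{lemma}

\begin{proof}
Let $k_t$ be the Neumann heat kernel of $\Delta+\nabla\log\sigma\cdot\nabla$ with respect to $\sigma$, and let $Z(t)=\int(k_t(x,x)-1)\,\d\sigma$.

Consider one factor, with $b=(\log\sigma_i)'$ and normalized eigenfunctions $e_k''+be_k'=-\lambda_ke_k$, $k\ge1$. The functions $\sqrt{\sigma_i}\,e_k'$ are the Dirichlet eigenfunctions of $-\partial^2+b^2/4-b'/2$. The min-max principle, applied to both problems, gives $\lambda_k\asymp k^2$ and $\lambda_k=\pi^2k^2+O(1)$. The function $(e_k')^2+\lambda_ke_k^2$ has derivative $-2b(e_k')^2$, so it is comparable to its mean $2\lambda_k$. Hence $|e_k^{(j)}|\preceq k^j$ for $j=0,1,2$. The eigenfunction expansion now shows that $Z(t)=(4\pi t)^{-1}+O(t^{-1/2})$ for $t\le2$, that $Z(t)\preceq e^{-ct}$ for $t\ge1$, and that
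$$|\nabla_y^j(k_t(x,y)-1)|\preceq t^{-1-j/2},\qquad\int|\nabla_y^j(k_t(x,y)-1)|^2\sigma(\d x)\preceq t^{-1-j}.$$
Put $v_t=\int k_t(x,\cdot)\,\sigma_m(\d x)$. By Bernstein's inequality,
\begin{equation}\label{mom}
\|\nabla^j(v_t-1)(y)\|_r\le C_r\,t^{-j/2}(mt)^{-1/2},\qquad mt\ge1,\ j\le2,\ r<\infty.
\end{equation}

We also need negative moments. The two-sided Gaussian bounds (see \cite{GS}) read $t^{-1}e^{-C|x-y|^2/t}\preceq k_t(x,y)\preceq t^{-1}e^{-c|x-y|^2/t}$ for $t\le1$, and they imply $k_t\succeq1$ for $t\ge1$. Let $d$ be the distance from $y$ to the sample. Then $\P(d>r)\le e^{-cmr^2}$, and $v_t(y)\succeq(mt)^{-1}e^{-Cd^2/t}$ for $t\le1$. So there is a constant $m_1\ge1$ such that $\E v_t(y)^{-12}\preceq(mt)^{12}$ for $t\ge t_0:=m_1/m$. By \eqref{mom}, $\P(v_t(y)<1/2)\preceq(mt)^{-12}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{neg}
\E v_t(y)^{-6}\preceq1,\qquad t\ge t_0.
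\end{equation}

We may assume $m\ge m_1$. Given the sample, draw $X$ from $\sigma_m$, then draw $Y_{t_0}$ from $k_{t_0}(X,\cdot)\sigma$, and solve $\dot Y_t=-\nabla\log v_t(Y_t)$ for $t\ge t_0$. This vector field is tangent to the sides of $\square$, and the conditional law of $Y_t$ is $v_t\sigma$. By \eqref{max}, \eqref{mom}, \eqref{neg} and H\"older's inequality,
$$\|\dot Y_t\|_4\preceq\frac1{t\sqrt m},\qquad
\|(\nabla\log v_t-\nabla v_t)(Y_t)\|_2\preceq\frac1{mt^{3/2}},\qquad
\|\M\nabla v_t(Y_t)\|_2\preceq\frac1{t\sqrt{mt}}.$$
Since $\|X-Y_{t_0}\|_4\preceq m^{-1/2}$, the first bound gives $\|X-Y_t\|_4\preceq m^{-1/2}\log(emt)$. The other two, together with \eqref{taylor}, give
\begin{align*}
\frac{\d}{\d t}\E|X-Y_t|^2&=2\E\big[(X-Y_t)\cdot\nabla\log v_t(Y_t)\big]\\
&=2\E\big[v_t(X)-v_t(Y_t)\big]+O\big((mt)^{-3/2}\log^2(emt)\big).
\end{align*}
Here $\E v_t(X)=1+Z(t)/m$ and $\E v_t(Y_t)=\E\int v_t^2\,\d\sigma=1+Z(2t)/m$. The error term has integral $O(1/m)$ over $(t_0,\infty)$. As $v_t\to1$ uniformly when $t\to\infty$, we conclude that
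$$m\,\E[\W_2(\sigma_m,\sigma)^2]\le C+2\int_{t_0}^\infty\big(Z(t)-Z(2t)\big)\d t\le\frac{\log m}{4\pi}+C.\qedhere$$
\end{proof}

The lower bound uses duality and the Hopf--Lax formula, as in \cite{AST}. We build the potential one scale at a time and make it vanish near $\partial Q$.

\begin{lemma}\label{low}
For every finite family of non-overlapping $B$-admissible squares,
$$\mathcal E_n\ge\sum_Qs_Q^2\Big(\frac1{4\pi}\log(1+m_Q)-C\Big).$$
\end{lemma}

\begin{proof}
Fix $Q$, put $m=m_Q$, and let $\nu$ be the image of $\mu_n|_Q/\mu(Q)$ on $\square$. Let $d$ be the distance to $\partial\square$ and $Hg(y)=\min_{x\in\square}\{g(x)+|x-y|^2/2\}$. It suffices to construct a random continuous $g$ with
\begin{equation}\label{goal}
|g|\le\frac{d^2}2,\qquad\E\Big[\int Hg\,\d\sigma-\int g\,\d\nu\Big]\ge\frac{\log(1+m)}{8\pi m}-\frac Cm.
\end{equation}
Indeed, transfer $s_Q^2g$ and $s_Q^2Hg$ to each $Q$ and extend by zero, obtaining functions $g_*$ and $h_*$. Then $h_*(y)-g_*(x)\le|x-y|^2/2$ for all $x,y$. When $x,y$ are not in the same square, this follows from $Hg\le g\le d^2/2$ and $-g\le d^2/2$. Hence $\frac12\W_2(\mu_n,\mu)^2\ge\int h_*\,\d\mu-\int g_*\,\d\mu_n$, and the lemma follows.

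For $m\le2$ take $g=0$. For $m>2$, let $G_t(z)=(4\pi t)^{-1}e^{-|z|^2/4t}$. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and put $\chi_t(y)=\prod_i\chi(t^{-1/8}y_i)\chi(t^{-1/8}(1-y_i))$. For $1/m\le t\le1$ define
$$\psi_t(y)=-\frac{\chi_t(y)}{\sigma(y)}\int G_t(y-x)\,(\nu-\sigma)(\d x),\qquad g_t=\int_{1/m}^t\psi_s\,\d s,\qquad g=g_1.$$
Bernstein's inequality gives, for $j\le2$ and $r<\infty$,
\begin{equation}\label{mom2}
\|\nabla^j\psi_t(y)\|_r\le C_r\,t^{-j/2}(mt)^{-1/2},\qquad\|\nabla g_t(y)\|_r\le C_r\,m^{-1/2}\log(mt).
\end{equation}

Let $\Phi(t)=\int(Hg_t-g_t+\frac12|\nabla g_t|^2)\,\d\sigma$, so that $\Phi(1/m)=0$. Any minimizer $x_t(y)$ in $Hg_t(y)$ satisfies $|x_t(y)-y|\le2\M g_t(y)$, and $0\le g_t-Hg_t\le(\M g_t)^2$. The map $(t,y)\mapsto Hg_t(y)$ is Lipschitz. Wherever it is differentiable, $\partial_tHg_t=\psi_t(x_t)$ and $\nabla Hg_t=y-x_t$. Hence, for a.e.\ $t$,
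$$\Phi'(t)=\int\big[\psi_t(x_t)-\psi_t(y)-\nabla\psi_t(y)\cdot(x_t-y)\big]\sigma(\d y)+\int\nabla\psi_t\cdot\nabla(g_t-Hg_t)\,\d\sigma.$$
Apply \eqref{taylor} to the first integral and integrate the second by parts. With \eqref{max} and \eqref{mom2} we get
$$\E|\Phi'(t)|\preceq\E\int\big(\M\nabla\psi_t+|\nabla^2\psi_t|+|\nabla\psi_t|\big)(\M g_t)^2\,\d y\preceq(mt)^{-3/2}\log^2(mt).$$
So $\E|\Phi(1)|\preceq1/m$, and therefore
\begin{equation}\label{lin}
\E\Big[\int Hg\,\d\sigma-\int g\,\d\nu\Big]=-\E\int g\,\d(\nu-\sigma)-\frac12\E\int|\nabla g|^2\d\sigma+O(1/m).
\end{equation}

Write $g(y)=-\int K(x,y)(\nu-\sigma)(\d x)$, where $K(x,y)=\sigma(y)^{-1}\int_{1/m}^1\chi_t(y)G_t(y-x)\,\d t$. Since $\int_\square\chi_t\,\d y=1-O(t^{1/8})$ and $n\ge m$,
$$-\E\int g\,\d(\nu-\sigma)=\frac1m\int K(x,x)\,\d\sigma-\frac1n\iint K\,\d\sigma\,\d\sigma=\frac{\log m}{4\pi m}+O(1/m).$$
With $r=|x-y|$ we have $\int_{1/m}^\infty|\nabla G_t|\,\d t=(1-e^{-mr^2/4})/(2\pi r)$, $\int_0^1t^{-1/8}G_t\,\d t\preceq r^{-1/4}$ and $\sigma(x)/\sigma(y)\le1+Cr$. Thus
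\begin{align*}
m\,\E\int|\nabla g|^2\d\sigma&\le\iint|\nabla_yK|^2\,\d\sigma\,\d\sigma\\
&\le\int_0^{\sqrt2}(1+Cr)\Big(\frac{1-e^{-mr^2/4}}{2\pi r}+Cr^{-1/4}\Big)^22\pi r\,\d r\le\frac{\log m}{4\pi}+C.
\end{align*}
Inserting both estimates in \eqref{lin} gives the second inequality in \eqref{goal}.

Finally, $g=0$ where $d\le m^{-1/8}$. So $|g|\le d^2/2$ outside the event $\{\sup|g|>m^{-1/4}/2\}$. By \eqref{mom2} and Morrey's inequality, $\|\sup|g|\|_r\le C_rm^{-1/2}\log m$ for all $r\ge4$, so this event has probability $O(m^{-4})$. Replace $g$ by $0$ on it. Since $|\int Hg\,\d\sigma-\int g\,\d\nu|\le(1+\nu(\square))\sup|g|$ and $\|\nu(\square)\|_2\le2$, the expectation changes by $O(1/m)$.
\end{proof}

\subsection{Proof of Theorem \ref{order}}
Put $M_k=n\varepsilon_1\cdots\varepsilon_k$.

\Part{1} The upper bound. If $M_1<1$, then all $\alpha_i<0$ and $\mathcal E_n\le4n\int|u|^2\d\mu=16n\sum_i\varepsilon_i\preceq\Theta_1(M_1)$. Otherwise $\Theta_1(M_1)\succeq1$, so additive constants are harmless.

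If $\alpha_i>-1/2$, then $(\log\rho_i)''\le-1/2$. By \cite{Caf}, $\rho_i$ is then the image of the Gaussian law $\mathcal N(0,2)$ under a $1$-Lipschitz map. In this part we may therefore replace each such factor by $\mathcal N(0,2)$ on $\R$, with generator $\partial_u^2-\frac u2\partial_u$. By Mehler's formula, this factor satisfies the upper bound in Lemma \ref{one}(a) with $\bar u=0$, as well as (c) and (d) with $|u|$ in place of $u$. Its trace is $(1-e^{-t/2})^{-1}$, and Lemma \ref{flow} remains valid.

We use a known halving argument; see e.g.\ \cite{GT2}. The measures $\nu_k=(1-2^{-k})\mu_n+2^{-k}\mu$ satisfy $\W_2(\nu_k,\nu_{k+1})^2\le2^{-k}\W_2(\mu,\nu_1)^2$, by leaving the common mass in place. Summing gives $\W_2(\mu_n,\mu)\le4\W_2(\nu_1,\mu)$.

The function $t\mapsto p_t(u,u)$ decreases from $+\infty$. Set
$$T(u)=\sup\{t\in(0,1]:p_t(u,u)\ge n\},\qquad h=\frac1n\sum_{j=1}^np_{T(X_j)}(X_j,\cdot),\qquad\bar h=\E h.$$
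Both $h$ and $\bar h$ are in $L^2(\mu)$, since $p_{2T(u)}(u,u)\le n+p_1(u,u)$. Pass from $\nu_1$ to $\mu$ through $\frac{1+h}2\mu$ and $\frac{1+\bar h}2\mu$. By convexity, $\W_2(\bar h\mu,\mu)^2\le\E[\W_2(h\mu,\mu_n)^2]$. So Lemma \ref{flow}, Lemma \ref{one}(d) and independence give
\begin{align*}
\mathcal E_n&\preceq n\E[\W_2(\mu_n,h\mu)^2]+n\E\|h-\bar h\|_{-1}^2\\
&\preceq\int\Big[n\big(T+T^2|u|^2\big)+\int_T^\infty\big(p_t(u,u)-1\big)\d t\Big]\mu(\d u)\\
&\preceq1+\int_0^1\!\!\int\min\{n\rho,q_t\}\,(1+t|u|^2)\,\d u\,\d t.
\end{align*}
Split the inner integral according to the set $S=\{i:|u_i|\ge\sqrt t\}$. Integrate out the coordinates not in $S$, using $\int\min\le\min\int$ and Lemma \ref{one}(c). For the others use (a) and (d). With $g(v)=\prod_i(1+|v_i|^{-1})e^{-v_i^2/5}$, we obtain
$$\mathcal E_n\preceq1+\sum_{k=1}^N\mathrm I_k,\qquad\mathrm I_k=\int_{\R^k}\int_0^1\min\big\{M_kg(v),\,t^{-k/2}e^{-ct|v|^2}\big\}\,\d t\,\d v.$$
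For $k\ge3$, $\mathrm I_k\preceq\int(M_kg)^{1-2/k}\,\d v\preceq M_k^{1-2/k}$. For $k\le2$ put $r=5\sqrt{\log(2+M_k)}$. Then
\begin{align*}
\mathrm I_2&\preceq\int_{|v|\le r}\log(1+M_2g)\,\d v+\int_{|v|>r}\sqrt{M_2g}\,\d v\preceq\log^2(2+M_2),\\
\mathrm I_1&\preceq\int_{|v|\le r}\frac{\d v}{1+|v|}+\int_{|v|>r}M_1g\,\d v\preceq1+\Theta_1(M_1).
\end{align*}
Thus $\mathrm I_k\preceq1+\Theta_k(M_k)$ for every $k$, as required.

\Part{2} The lower bound. Projection on the first $k$ coordinates does not increase $\W_2$. So it suffices to prove $\mathcal E_n\succeq\Theta_N(M)$, where $M=M_N$.

By Lemma \ref{one}(a), $n\rho\asymp M$ on $\bar u+[1,4]^N$. For $u\in\bar u+[2,3]^N$, the ball of radius $c\min\{1,M^{-1/N}\}$ about $u$ therefore misses the sample with probability at least $1/2$. Hence $\mathcal E_n\succeq\min\{M,M^{1-2/N}\}$. This settles the case $N\ge3$ and the case of bounded $M$. Now let $M$ be large and $r=\lfloor\frac14\sqrt{\log M}\rfloor$.

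If $N=2$, tile $\bar u+[r,2r]^2$ by squares of side $1/r$. By Lemma \ref{one}(a) and (b), they are $C$-admissible and $m_Q\succeq\sqrt M/r^2$. Lemma \ref{low} gives $\mathcal E_n\succeq r^2\log M\succeq\Theta_2(M)$.

If $N=1$, let $u=\bar u+v$ with $v_0\le v\le r$, and let $p=\mu((u,\infty))$. By Lemma \ref{one}(a) we can choose the constant $v_0\ge1$ so that $p\le1/2$. By (b), $p\succeq\rho(u)/v$, so $np$ is large by (a). Put $\eta=\sqrt{p/n}/\rho(u)$. Since $\rho$ decreases beyond $\bar u$, the number of sample points to the right of $u+\eta$ is binomial with mean in $[np-\sqrt{np},np]$. By the Berry--Esseen theorem it exceeds $np$ with probability at least $c$. In that case the monotone optimal map from $\mu$ to $\mu_n$ moves $u$ by at least $\eta$. Hence
$$\mathcal E_n\succeq\int_{v_0}^rn\eta^2\rho\,\d v=\int_{v_0}^r\frac p\rho\,\d v\succeq\log r\succeq\Theta_1(M).\eqno\square$$

\subsection{Proof of Theorem \ref{exact}}

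\Part{1} A partition for $N\ge2$. Let $n\ge2$, $R=\lceil5\sqrt{\log n}\,\rceil\ge5$, and
$$D=\R_>^N\cap\prod_{i=1}^N\big(\lfloor\bar u_i\rfloor-R,\lceil\bar u_i\rceil+R\big),\qquad Q_\infty=\R_>^N\setminus D,\qquad\ell(u)=\frac{\min\{R,u_1,\dots,u_N\}}{R^2}.$$
By Lemma \ref{one}(a),
\begin{equation}\label{tail}
\int_{Q_\infty}(1+|u-\bar u|^2)\,\d\mu\preceq n^{-3}.
\end{equation}
Let $\delta=1$ if $N=2$ and $\delta=1/R$ if $N\ge3$, and put $\eta=\delta n^{-1/N}$. Starting from the unit lattice cubes of $D$, subdivide dyadically. Stop at a cube $Q$ of side $s_Q$ if $s_Q\le\delta\inf_Q\ell$, and call it \emph{regular}. Failing this, stop if $s_Q\le\eta$, and call it \emph{small}. These finitely many cubes and $Q_\infty$ are the \emph{cells}.

The function $\ell$ is $\frac1{25}$-Lipschitz for the supremum norm. Since the parent of a cube $Q$ was subdivided,
\begin{equation}\label{side}
4s_Q\ge\max\{\eta,\ \delta\sup\nolimits_Q\ell\}.
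\end{equation}
Let $aQ$ denote the concentric dilate of $Q$. If $Q$ is regular, then $4Q\subset\R_>^N$, and by Lemma \ref{one}(b),
\begin{equation}\label{reg}
s_Q\asymp\delta\ell,\qquad s_Q|\nabla\log\rho|+s_Q^2|\nabla^2\log\rho|\preceq\delta\qquad\text{on }4Q.
\end{equation}

For each cell let $n_Q$ be the number of sample points in $Q$, let $m_Q=n\mu(Q)$, and put
$$f=\sum_Q\Big(\frac{n_Q}{m_Q}-1\Big)\mathbf 1_Q,\qquad\bar\mu=(1+f)\mu,\qquad w_Q=\W_2(\mu_n|_Q,\bar\mu|_Q)^2.$$
Let $\mathcal F$ be generated by the counts $n_Q$. Given $\mathcal F$, the points in $Q$ are independent with law $\mu(\cdot\,|\,Q)$. The diameter bound and \eqref{tail} give
\begin{equation}\label{rest}
\sum_{Q\text{ small}}w_Q\le N\eta^2,\qquad\E w_{Q_\infty}\preceq n^{-3}.
\end{equation}
We claim that
\begin{equation}\label{glob}
\sum_{Q\ne Q_\infty}s_Q^2+n\E\|f\|_{-1}^2\preceq\begin{cases}R^2,&N=2,\\ R^Cn^{1-3/N},&N\ge3.\end{cases}
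\end{equation}

Let $h_Q=\mathbf 1_Q/\mu(Q)$. By independence and the spectral gap,
$$n\E\|f\|_{-1}^2=\sum_Q\mu(Q)\|h_Q-1\|_{-1}^2\le2\sum_Q\int_0^1\mu(Q)\|P_{t/2}h_Q\|_{L^2(\mu)}^2\,\d t.$$
The integrand is at most $1$ by contractivity, and at most $\int_Qq_t\,\d u$ by Jensen's inequality. Let $D_t$ be the union of the cubes with $s_Q^2\le t$. Then
$$n\E\|f\|_{-1}^2\preceq1+\sum_{Q\neq Q_\infty}s_Q^2+\int_0^1\!\!\int_{D_t}q_t\,\d u\,\d t.$$
By \eqref{trace}, the times $t\ge t_1:=(\delta/(4R))^2$ contribute $O((R/\delta)^{2N-2})$. By \eqref{side}, $D_t$ is empty for $t<\eta^2/16$, and
\begin{equation}\label{strip}
D_t\subset\{u\in D:\min\nolimits_iu_i\le4R^2\sqrt t/\delta\},\qquad t<t_1.
\end{equation}
So Lemma \ref{one}(c) gives $\int_{D_t}q_t\,\d u\preceq(R^2/\delta)(R/\sqrt t)^{N-1}$ for $t<t_1$. The integral of this over $\eta^2/16\le t<t_1$ obeys \eqref{glob}. If $N=2$, then $\sum s_Q^2=|D|\preceq R^2$. If $N\ge3$, \eqref{strip} shows that there are $O(R^Cs^{1-N})$ cubes of any given side $s$. Summing over the $O(\log n)$ dyadic values $s\ge\eta/4$ completes the proof of \eqref{glob}.

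\Part{2} Proof of (ii). By \eqref{reg}, regular squares are $C$-admissible. Set
$$\Sigma=\frac1{4\pi}\sum_{Q\text{ regular}}s_Q^2\log(1+m_Q).$$
Lemma \ref{low} gives $\mathcal E_n\ge\Sigma-CR^2$. For regular $Q$, Lemma \ref{up} gives
\begin{equation}\label{loc}
n\E[w_Q\,|\,\mathcal F]\le s_Q^2\Big(\frac1{4\pi}\log(1+n_Q)+C\Big).
\end{equation}
By Jensen's inequality and \eqref{rest}, $n\E\sum_Qw_Q\le\Sigma+CR^2$. We now prove the same bound for $\mathcal E_n$.

Fix the sample. Apply Lemma \ref{flow} with $h_0=1+f$ and $h_1=1$, so that $\phi=(-\L)^{-1}f$. When $Y_0\in Q$, let $X$ be the image of $Y_0$ under the optimal map from $\bar\mu|_Q$ to $\mu_n|_Q$. Then $(X,Y_1)$ couples $\mu_n$ and $\mu$. Write $V=X-Y_0$, and write $\mathbf E$ for the average over the curve. Expanding the square,
\begin{equation}\label{glue}
\W_2(\mu_n,\mu)^2\le\sum_Qw_Q+8\|f\|_{-1}^2+2\sum_Q\mathrm C_Q,\qquad\mathrm C_Q=\mathbf E\big[\mathbf 1_Q(Y_0)\,V\cdot(Y_0-Y_1)\big].
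\end{equation}
For a regular square $Q$ define
$$A_Q^2=\|f\|_{L^\infty(2Q)}^2+\frac1{s_Q^2\mu(Q)}\int_{2Q}|\nabla\phi|^2\,\d\mu.$$
By \eqref{side} and \eqref{reg}, any cell $Q'$ meeting $2Q$ covers a fixed fraction of $4Q$. This includes $Q'=Q_\infty$, because $D$ is a box. So there are boundedly many such cells, and for each of them $\E(n_{Q'}/m_{Q'}-1)^2\le1/m_{Q'}\preceq1/m_Q$. The squares $2Q$ have bounded overlap by \eqref{reg}. Hence \eqref{glob} gives
\begin{equation}\label{sumA}
\E\sum_{Q\text{ regular}}s_Q^2m_QA_Q^2\preceq R^2.
\end{equation}
Call a cell \emph{good} if it is regular, $m_Q\ge m_0$ and $A_Q\le m_Q^{-2/5}$, where $m_0$ is a large numerical constant. Call it \emph{bad} otherwise. Both $\phi$ and this classification are $\mathcal F$-measurable. We drop the subscript from $s_Q$, $m_Q$ and $A_Q$.

Let $Q$ be good. On $2Q$ we have $-\Delta\phi-\nabla\log\rho\cdot\nabla\phi=f$. By \eqref{reg}, the interior $W^{2,4}$ estimate and Morrey's inequality,
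$$|\nabla\phi(u)|\preceq sA,\qquad|\nabla\phi(u)-\nabla\phi(v)|\preceq s^{1/2}A|u-v|^{1/2},\qquad u,v\in\tfrac32Q.$$
Also $|h_t-1|\le A$ on $2Q$. If $m_0$ is large enough, a curve starting in $Q$ therefore stays in $\frac32Q$, with $|Y_t-Y_0|\preceq sA$. It follows that
$$Y_0-Y_1=\nabla\phi(Y_0)+O(sA^{3/2}),\qquad V\cdot\nabla\phi(Y_0)=\phi(X)-\phi(Y_0)+O(s^{1/2}A|V|^{3/2}).$$
Since $A\le m^{-2/5}$, Young's inequality bounds both $sA^{3/2}|V|$ and $s^{1/2}A|V|^{3/2}$ by $m^{-1/5}|V|^2+s^2/m$. Thus
$$\mathrm C_Q\le\int_Q\phi\,\d(\mu_n-\bar\mu)+Cm^{-1/5}w_Q+C\frac{s^2n_Q}{mn}.$$
The first term has conditional mean zero given $\mathcal F$. By \eqref{loc}, the other two have mean $O(s^2/n)$. Hence $n\E\sum_{\rm good}\mathrm C_Q\le CR^2$.

For the bad cells we use $2\sum_{\rm bad}\mathrm C_Q\le\sum_{\rm bad}w_Q+8\|f\|_{-1}^2$. If $Q$ is regular and bad, then $m\le m_0+(mA^2)^5$, and $n_Q\le m(1+A)\le2m+mA^2$. So \eqref{loc} gives $n\E[w_Q\,|\,\mathcal F]\preceq s^2(1+mA^2)$. By \eqref{rest}, \eqref{glob} and \eqref{sumA}, $n\E\sum_{\rm bad}\mathrm C_Q\le CR^2$. Returning to \eqref{glue}, we have proved
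$$|\mathcal E_n-\Sigma|\preceq R^2\asymp\log n.$$

It remains to evaluate $\Sigma$. On a regular square $m_Q\asymp n\rho\ell^2$. On a small square $n\ell^2\le16$ by \eqref{side}, so $\log(1+n\rho\ell^2)\le16\rho$ there. Hence
$$4\pi\Sigma=\int_D\log(1+n\rho\ell^2)\,\d u+O(R^2).$$
Replacing $\ell^2$ by $1/\log n$ changes the integrand by at most $C+2\sum_i\log_+(R/u_i)$, whose integral over $D$ is $O(R^2)$. By \eqref{tail}, extending the resulting integral to $\R_>^2$ adds $O(1)$. This proves (ii).

\Part{3} Proof of (iii). All $o(\cdot)$ terms in this part are uniform in $\alpha$. For a cube $Q$, let $\mathrm{Wb}_Q(\nu,\nu')^2$ be the infimum of $\int|u-v|^2\d\pi$ over measures $\pi$ on $\overline Q\times\overline Q$ whose marginals agree with $\nu$ and $\nu'$ in the interior of $Q$. Cutting each transport segment at the boundaries of the cells shows that
\begin{equation}\label{sand}
\sum_{Q\text{ regular}}\mathrm{Wb}_Q(\mu_n,\bar\mu)^2\le\W_2(\mu_n,\bar\mu)^2\le\sum_Qw_Q.
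\end{equation}
Let $a(m)$ denote either $m\E[\W_2(\lambda_m,\lambda)^2]$ or $m\E[\mathrm{Wb}_{[0,1]^N}(\lambda_m,\lambda)^2]$, with $a(0)=0$. We use the following theorem of \cite{HGT}, restated in \cite[(1.3)]{HW}: if $\Pi_m$ is a Poisson variable with mean $m$, then $m^{-\kappa}\E a(\Pi_m)\to\beta_N$ for \emph{both} choices of $a$.

Both sequences are subadditive and $O(m^\kappa)$. Comparing $m$ with $\Pi_{m\pm m^{2/3}}$ therefore gives $m^{-\kappa}a(m)\to\beta_N$. Since $\E|n_Q^\kappa-m_Q^\kappa|\le m_Q^{\kappa/2}$, for each $\theta>0$ we have
$$|\E a(n_Q)-\beta_Nm_Q^\kappa|\le\theta m_Q^\kappa+C_\theta.$$

Let $Q$ be regular. By \eqref{reg}, the product of the monotone rearrangements is a $(1+O(\delta))$-bi-Lipschitz map of $\overline Q$ onto itself which carries the uniform law to $\mu(\cdot\,|\,Q)$. So $n\E w_Q$ and $n\E[\mathrm{Wb}_Q(\mu_n,\bar\mu)^2]$ each equal $(1+O(\delta))s_Q^2\E a(n_Q)$, with the corresponding $a$. Also
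$$s_Q^2m_Q^\kappa=(1+O(\delta))\,n^\kappa\int_Q\rho^\kappa\,\d u.$$
By Lemma \ref{one}(a), $\int\rho^\kappa\,\d u\preceq1$ and $\int_{Q_\infty}\rho^\kappa\,\d u=o(1)$. The small cubes have total volume $o(1)$ by \eqref{strip}, so by H\"older's inequality they contribute $o(1)$ to $\int\rho^\kappa\,\d u$. Now sum over $Q$ in \eqref{sand}, use \eqref{rest} and \eqref{glob}, and let $\theta\to0$. We get
$$n^{2/N}\E[\W_2(\mu_n,\bar\mu)^2]=\beta_N\int\rho^\kappa\,\d u+o(1).$$
By Lemma \ref{flow} and \eqref{glob}, $n^{2/N}\E[\W_2(\bar\mu,\mu)^2]=o(1)$. So the triangle inequality allows us to replace $\bar\mu$ by $\mu$. The substitution $x=u^2/4$ gives $\int\rho_i^\kappa\,\d u=\Gamma(e_i)\kappa^{-e_i}\Gamma(1+\alpha_i)^{-\kappa}$, and (iii) follows.

\Part{4} Proof of (i). Here constants may depend on $\alpha$. We use quantiles, as in \cite{BL,BF}. Let $F$ be the distribution function of $\mu$, let $w=F(1-F)/\rho$, and let $\Psi$ be the inverse of $\log(F/(1-F))$. Then $\Psi'=w\circ\Psi$ and $\Psi''=(ww')\circ\Psi$, where $w'=1-2F-wb$. Since $w\sim u/(2\alpha+2)$ at $0$ and $w\sim2/u$ at $\infty$, both $\Psi'$ and $\Psi''$ are bounded, and $\Psi'(\pm\infty)=0$.

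For $y\in\R$ put $t=(1+e^{-y})^{-1}$, $k=nt(1-t)\asymp ne^{-|y|}$ and $j=\lceil nt\rceil$. Write the $j$th order statistic as $\Psi(y+\xi)$. The quantile formula for $\W_2$ becomes
$$\mathcal E_n=\int_\R k\,\E|\Psi(y+\xi)-\Psi(y)|^2\,\d y.$$
The variable $y+\xi$ has the law of $\log S_j-\log S'_{n+1-j}$, for independent Gamma variables with the indicated shapes. Now $\log S_j$ has mean $\log j+O(1/j)$, variance $1/j+O(j^{-2})$ and fourth central moment $O(j^{-2})$. So for $k\ge1$ we have $\E\xi^2=1/k+O(k^{-2})$ and $\E\xi^4=O(k^{-2})$, and the integrand equals $\Psi'(y)^2+O(k^{-1/2})$. For $k<1$ we have $\|\xi\|_4\preceq\log(e/k)$, and the integrand is $O(k\log^2(e/k))$.

Outside the windows $\big||y|-\log n\big|\le A$, these error terms have an integral which tends to $0$ as $A\to\infty$, uniformly in $n$. Inside the windows, for fixed $A$, the integrand tends uniformly to $0$, because $\Psi'(\pm\infty)=0$ and $\xi$ is bounded in $L^4$. Returning to the coordinate $x=u^2/4$, we obtain
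$$\mathcal E_n=\int_{-\log n}^{\log n}\Psi'(y)^2\,\d y+o(1)=\int_0^{x_n}\omega(x)\,\d x+o(1),$$
where $x_n=\Psi(\log n)^2/4\sim\log n$ and $\omega(x)=F(2\sqrt x)\int_1^\infty v^\alpha e^{-x(v-1)}\,\d v$.

The function $\omega$ is bounded, and $\omega(x)=1/x+O(x^{-2})$ at infinity. Hence $\mathcal E_n=\log\log n+c_\alpha+o(1)$, with $c_\alpha=\int_0^\infty(\omega(x)-x^{-1}\mathbf 1_{x>1})\,\d x$. As $s\downarrow0$, Fubini's theorem gives
$$\int_0^\infty e^{-sx}\omega(x)\,\d x=\int_1^\infty\frac{v^\alpha\,\d v}{(v-1+s)(v+s)^{\alpha+1}}=(1+O(s))\log\frac{1+s}s,$$
whereas $\int_1^\infty e^{-sx}x^{-1}\,\d x=\log(1/s)-\gamma+o(1)$. Subtracting, we find $c_\alpha=\gamma$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
Put $L=\log n$. By \eqref{tail}, we may restrict the integral in Theorem \ref{exact}(ii) to $D$.

(i) With $\Lambda=L+\alpha_\star\log L$,
$$\log(n\rho/L)=\Lambda-|u|^2/4+\sum_i(2\alpha_i+1)\log(u_i/R)+O_\alpha(1).$$
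We have $|\log(1+e^z)-z_+|\le1$ and $\int_D|\log(u_i/R)|\,\d u=O_\alpha(L)$. Therefore
$$\mathcal E_n=\frac1{4\pi}\int_{\R_>^2}\big(\Lambda-|u|^2/4\big)_+\d u+O_\alpha(L)=\frac{\Lambda^2}8+O_\alpha(L).$$

(ii) Substitute $u=\bar u+\sqrt L\,v$. If $\alpha_i>-1/2$, then
$$\rho_i(u_i)=\rho_i(\bar u_i)\exp\big(-LJ_{\bar u_i^2/(4L)}(v_i)\big),\qquad\rho_i(\bar u_i)\asymp1.$$
If $\alpha_i\le-1/2$, then $\rho_i(u_i)\asymp\varepsilon_iu_i^{2\alpha_i+1}e^{-Lv_i^2/4}$ for $v_i>0$. In both cases $L^{-1}\log\rho_i(u_i)\to-\theta_i-J_{\tau_i}(v_i)$ for a.e.\ $v_i$. For $u\in D$ the variable $v$ stays in a fixed bounded set, and $L^{-1}\log(1+n\rho/L)\preceq1+\sum_i\log_+(1/|v_i|)$ by Lemma \ref{one}(a). Dominated convergence and the uniformity in Theorem \ref{exact}(ii) finish the proof.\hfill$\square$

\end{document}
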